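# A Short Proof of the De-Noising Theorems for Soft Thresholding

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Donoho (1995) proved two properties of soft thresholding applied to the empirical wavelet coefficients of $n$ noisy samples. Throughout the Besov and Triebel scales, the estimate is with high probability as smooth as the signal, and its risk is within a factor $O(\log n)$ of minimax. His proof rests on a special function expansion, depending on $n$, which is constructed in a separate paper. We give a short proof of both properties, for the same estimator and the same spaces, without that expansion. On polynomials, using samples in place of scaling coefficients amounts to applying a finite combination of translations. Translations preserve smoothness, and one Taylor estimate controls the remainder. The statistical inequalities needed are proved directly.**

*Index Terms*— **Soft thresholding, empirical wavelet transform, minimax estimation, polynomial reproduction.**

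## I. Introduction

A function $f$ on $[0,1]$ is observed through

$$d_i=f(t_i)+\sigma z_i,\qquad t_i=i/n,\quad 0\le i<n,$$

where the $z_i$ are independent $N(0,1)$ variables and $\sigma>0$ is fixed and known. Write $Sf=(f(t_i))_i$, and let $|\cdot|$ denote the Euclidean norm.

Let $(\psi_I)$ be the orthonormal wavelet basis of $L^2[0,1]$ of Cohen, Daubechies, Jawerth, and Vial [4], [5], with regularity $C^R$, $D$ vanishing moments, and coarsest level $j_0$. For $n=2^J$, $J>j_0$, the empirical wavelet transform is the matrix

$$W=n^{-1/2}UP.$$

Here $U$ is the orthogonal pyramid transform and $P$ is the boundary preconditioner. The extreme singular values $0<\gamma_0\le\gamma_1$ of $P$ are independent of $n$, and

$$\gamma_0|v|\le\sqrt n\,|Wv|\le\gamma_1|v|,\qquad v\in\mathbf R^n. \tag{1}$$

The estimator of Donoho and Johnstone [11], in the form studied in [10], is computed as follows.

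1. Form $y=Wd$.
2. Put $\hat\theta_I=\eta_\tau(y_I)$, where $\eta_\tau(x)=\operatorname{sgn}(x)(|x|-\tau)_+$ and
$$\tau=\epsilon\sqrt{2\log n},\qquad \epsilon=\gamma_1\sigma/\sqrt n.$$
3. Form $W^{-1}\hat\theta$, and interpolate these values to obtain $\hat f_n^*=TW^{-1}\hat\theta$.

The interpolation $T$ may be any of the local schemes of Section III-B, which include Deslauriers–Dubuc interpolation.

*Definition:* As in [10], the scale $\mathcal S$ consists of those spaces $\mathcal F=B^s_{p,q}[0,1]$ or $F^s_{p,q}[0,1]$, with $0<p,q\le\infty$ and $1/p<s<\min(R,D)$, in which $(\psi_I)$ is unconditional. This means that

$$\Big\|\sum_I m_I\langle g,\psi_I\rangle\psi_I\Big\|_{\mathcal F}\le \mathrm{const}\cdot\|g\|_{\mathcal F} \tag{2}$$

for all finitely supported $(m_I)$ with $|m_I|\le1$. We write $\mathcal F_C=\{f:\|f\|_{\mathcal F}\le C\}$.

We prove the two main results of [10].

**Theorem 1.1 (Smoothing):** There are constants $C_1(\mathcal F,\psi)$, independent of $n$ and $f$, such that

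$$\Pr\big\{\|\hat f_n^*\|_{\mathcal F}\le C_1\|f\|_{\mathcal F}\ \text{ for all }\mathcal F\in\mathcal S\big\}\ \ge\ \pi_n:=1-(\pi\log n)^{-1/2}.$$

**Theorem 1.2 (Near-Minimaxity):** Given $\mathcal F\in\mathcal S$ and $C>0$, there is a constant $C_2$ such that, for every $n=2^J$ with $J>j_0$,

$$\sup_{f\in\mathcal F_C}E|S\hat f_n^*-Sf|^2\le C_2\log n\cdot\inf_{\hat v}\sup_{f\in\mathcal F_C}E|\hat v-Sf|^2.$$

The infimum is over all measurable estimators $\hat v=\hat v(d)$.

The difficulty is that $WSf$ is not the vector of wavelet coefficients of $f$, so (2) does not apply to it. Donoho handles this with [10, Theorem 5.1], whose proof is given in [9]. That theorem supplies, for each $n$, a new infinite basis in which $WSf$ is the initial segment of the coefficients of $f$, together with norm characterizations uniform in $n$. We keep the original basis and compare $WSf$ with the true coefficients of a different function, a finite combination of translates of $f$.

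Section II contains the statistical part of the argument. Section III shows that shrinking empirical coefficients preserves smoothness. Section IV deduces both theorems, and Section V sharpens the logarithm. Section VI discusses earlier work and the sources of the ideas used.

## II. Thresholding in an Abstract Model

In this section $d=v+\sigma z$ for an arbitrary $v\in\mathbf R^n$, and the only property of $W$ used is (1). Thus $y=\theta+\xi$, where $\theta=Wv$ and each $\xi_I$ is a centered Gaussian of variance at most $\epsilon^2$. The $\xi_I$ need not be independent. Let $Z\sim N(0,1)$, and put

$$\mathcal R(\theta,a)=\sum_I\min(\theta_I^2,a^2).$$

**Lemma 2.1:** With probability at least $\pi_n$, we have $|\hat\theta_I|\le|\theta_I|$ for all $I$. Moreover,

$$E|\hat\theta-\theta|^2\le 8\,\mathcal R(\theta,\tau)+2\epsilon^2 .$$

*Proof:* If $\mu\ge0$ and $|x|\le\tau$, monotonicity of $\eta_\tau$ gives

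$$(\mu-2\tau)_+\le\eta_\tau(\mu+x)\le\mu.$$

The case $\mu<0$ is symmetric. In particular, $|\xi_I|\le\tau$ implies $|\hat\theta_I|\le|\theta_I|$. For general $\xi_I$, clip it to $[-\tau,\tau]$ and use that $\eta_\tau$ is 1-Lipschitz:

$$|\hat\theta_I-\theta_I|\le\min(|\theta_I|,2\tau)+(|\xi_I|-\tau)_+. \tag{3}$$

For $\lambda=\sqrt{2\log n}$, the standard normal density $w$ satisfies $w(\lambda+x)=n^{-1}e^{-\lambda x}w(x)$. Integration over $x>0$ gives

$$\Pr\{|Z|>\lambda\}\le\frac{2w(0)}{n\lambda}=\frac{1-\pi_n}{n},\qquad E(|Z|-\lambda)_+^2\le\frac1n .$$

The first assertion follows by a union bound. The second follows by squaring (3) and summing. ∎

**Lemma 2.2:** Let $c_0=\gamma_1^{-2}\Pr\{Z>\gamma_1/\gamma_0\}$. For every $\zeta\in\mathbf R^n$ and every estimator $\hat v$,

$$\sup\big\{n^{-1}E|\hat v-v|^2:\ |(Wv)_I|\le|\zeta_I|\text{ for all }I\big\}\ge c_0\,\mathcal R(\zeta,\epsilon).$$

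*Proof:* Put $a_I=\min(|\zeta_I|,\epsilon)$, and draw $v$ by setting $(Wv)_I=\pm a_I$ with independent fair signs. Condition on all signs but the $I$th. The two possible laws of $d$ are Gaussian with covariance $\sigma^2\mathrm{Id}$, and by (1) their means are at most $2\sigma\gamma_1/\gamma_0$ apart. The best test between them chooses the nearer mean. Hence every guess of the $I$th sign is wrong with probability at least $\Pr\{Z>\gamma_1/\gamma_0\}$.

Use the sign of $(W\hat v)_I$ as the guess. When it is wrong, $|(W\hat v-Wv)_I|\ge a_I$. The average of $E|W(\hat v-v)|^2$ over the signs is therefore at least $\Pr\{Z>\gamma_1/\gamma_0\}\sum_I a_I^2$. Now apply (1). ∎

## III. From Samples to Functions

### A. Notation and Standard Facts

Fix $\mathcal F\in\mathcal S$ and a noninteger $r$ with $s<r<\min(R,D)$. Put

$$\alpha=s-1/p>0,\qquad \delta=\min(\alpha,\,r-s)>0.$$

Constants in $\lesssim$ and $O(\cdot)$ may depend on $\mathcal F$, the basis, and the interpolation scheme. They do not depend on $n$, the level, or the function.

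Let $\mathcal P$ be the polynomials of degree less than $D$. For an interval $\Delta$, let $[g]_\Delta$ be the Hölder seminorm of order $r-\lfloor r\rfloor$ of $g^{(\lfloor r\rfloor)}$ on $\Delta$. The domain $\Omega$ will be $[0,1]$ or $\mathbf R$. Functions $b_k\in C^r(\Omega)$ are *bumps at level $j$* if $b_k$ is supported within $O(2^{-j})$ of $k2^{-j}$ and $\sup|b_k|+2^{-jr}[b_k]_\Omega=O(1)$.

We use the following standard facts.

*a) The basis* [5]. It consists of scaling functions $\varphi_{j_0,k}$ and wavelets $\psi_{j,k}$, $j\ge j_0$, $0\le k<2^j$. The wavelets are orthogonal to $\mathcal P$. The first $n$ basis elements span a space $V\supset\mathcal P$ with a second orthonormal basis $(\varphi_{J,k})_{0\le k<n}$. The matrix $U$ converts coordinates in the second basis into coordinates in the first. The functions $2^{-j/2}\varphi_{j,k}$ and $2^{-j/2}\psi_{j,k}$ are bumps at level $j$. Apart from a fixed number of indices at each end, $\varphi_{J,k}(x)=\sqrt n\,\varphi(nx-k)$. Here $\varphi$ is the compactly supported Daubechies scaling function, and $\sum_{l\in\mathbf Z}\varphi(l)=1$.

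*b) The preconditioner* [5]. The matrix $P$ is the identity except for two invertible corner blocks, which do not depend on $n$. These blocks are defined so that $P$ takes samples of polynomials in $\mathcal P$ to scaling coefficients of polynomials in $\mathcal P$. In terms of the bijection

$$Q:\mathbf R^n\to V,\qquad Qv=n^{-1/2}\sum_k(Pv)_k\,\varphi_{J,k},$$

this says that $QS\mathcal P\subset\mathcal P$. By a), $Wv$ is the vector of true wavelet coefficients of $Qv$.

*c) The spaces* [20]. The space $\mathcal F$ is the restriction to $[0,1]$ of the corresponding space $\mathcal F(\mathbf R)$, with the quotient quasi-norm. Translations are uniformly bounded on $\mathcal F(\mathbf R)$. There are continuous embeddings $C^r[0,1]\subset\mathcal F\subset C[0,1]$ and, on either domain,

$$B^s_{p,\min(p,q)}\subset\mathcal F\subset B^s_{p,\infty}. \tag{4}$$

*d) True wavelet coefficients* [3, Ch. 3], [5], [18]. For $0<u\le\infty$,

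$$\|g\|_{B^s_{p,u}}\asymp\big\|(\beta_j(g))_{j\ge j_0}\big\|_{\ell^u},\qquad \beta_j(g)=2^{j(\alpha+1/2)}\big\|(\langle g,\psi_I\rangle)_{I\text{ at level }j}\big\|_{\ell^p}. \tag{5}$$

The coarse scaling functions are counted in level $j_0$. The same equivalence holds on $\mathbf R$ with the Daubechies basis.

### B. Interpolation and the Sampling Theorem

An *interpolation scheme* is a map $Tv=\sum_kv_kb_k$ such that $STv=v$ for all $v$ and $TS\rho=\rho$ for all $\rho\in\mathcal P$. The $b_k$ are required to be bumps at level $J$ for every noninteger $r<\min(R,D)$, so that one scheme serves all of $\mathcal S$.

For an example, take $\chi\in C^\infty$ supported in $(-1,1)$ with $\sum_{i\in\mathbf Z}\chi(x-i)=1$. Let $\rho_i\in\mathcal P$ interpolate $v$ at the $D$ sample points nearest to $i/n$, with ties broken to the left. Then

$$Tv(x)=\sum_{i=0}^n\chi(nx-i)\,\rho_i(x)$$

is a scheme. Another is $2D$-point Deslauriers–Dubuc interpolation [7], with the data continued past each end by polynomial extrapolation. Its fundamental function is the autocorrelation of $\varphi$ [19], so it is compactly supported and $C^R$.

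**Theorem 3.1:** For every interpolation scheme, every $f\in\mathcal F$, and every $v\in\mathbf R^n$,

$$\|QSf\|_{\mathcal F}\lesssim\|f\|_{\mathcal F},\qquad \|Tv\|_{\mathcal F}\lesssim\|Qv\|_{\mathcal F}.$$

The proof occupies the next two subsections. We will use the theorem in the following form.

**Corollary 3.2:** There is $C_1\ge1$, independent of $n$, $f$, and $v$, such that

$$|(Wv)_I|\le|(WSf)_I|\ \text{ for all }I\quad\Longrightarrow\quad\|Tv\|_{\mathcal F}\le C_1\|f\|_{\mathcal F}.$$

*Proof:* The hypothesis compares the true coefficients of $Qv$ and $QSf$. By Theorem 3.1 and (2),

$$\|Tv\|_{\mathcal F}\lesssim\|Qv\|_{\mathcal F}\lesssim\|QSf\|_{\mathcal F}\lesssim\|f\|_{\mathcal F}.\qquad\blacksquare$$

### C. Local Operators That Annihilate Polynomials

A *cell at level $j$* is a closed dyadic interval $\Delta\subset\Omega$ of length $|\Delta|=2^{-j}$. Let $\Delta^*$ be the set of points of $\Omega$ within $L|\Delta|$ of $\Delta$. The fixed constant $L$ is taken large enough to accommodate the supports and translations that occur below. Put $\|g\|_\Delta=\sup_\Delta|g|+|\Delta|^r[g]_\Delta$. With $\Delta$ ranging over the cells at level $j$, define

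$$N_j(g)=\big\|(\|g\|_\Delta)_\Delta\big\|_{\ell^p},\qquad A_j(g)=\Big\|\Big(\inf_{\rho\in\mathcal P}\sup_{\Delta^*}|g-\rho|\Big)_\Delta\Big\|_{\ell^p}.$$

Thus $N_j$ measures the size of $g$ at scale $2^{-j}$, and $A_j$ measures its local distance from polynomials.

**Lemma 3.3:** For $g\in C^r(\Omega)$ and all levels $i,j$,

$$2^{j\alpha}A_j(g)\lesssim2^{-\delta|i-j|}\,2^{i\alpha}N_i(g).$$

*Proof:* For a cell $\Delta$ at level $j$, let $m_\Delta$ be the largest value of $\|g\|_{\Delta'}$ among the cells $\Delta'$ at level $i$ that meet $\Delta^*$.

Suppose $j\le i$. The polynomial $\rho=0$ has error at most $m_\Delta$ on $\Delta^*$, and each $\Delta'$ meets $O(1)$ of the sets $\Delta^*$. Hence $A_j(g)\lesssim N_i(g)$. This suffices because $\delta\le\alpha$.

Suppose $j>i$. The interval $\Delta^*$ meets $O(1)$ cells $\Delta'$, so $[g]_{\Delta^*}\lesssim2^{ir}m_\Delta$. A Taylor polynomial of degree $\lfloor r\rfloor<D$ therefore has error $\lesssim2^{-(j-i)r}m_\Delta$ on $\Delta^*$. Each $\Delta'$ meets $O(2^{j-i})$ of the sets $\Delta^*$. Hence

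$$A_j(g)\lesssim2^{-(j-i)(r-1/p)}N_i(g).$$

This suffices because $r-1/p-\alpha=r-s\ge\delta$. ∎

Call a linear map $K=K_n:C(\mathbf R)\to C^r[0,1]$ *local* if, for every cell $\Delta\subset[0,1]$ at level $J$,

$$\|Kf\|_\Delta\lesssim\sup\{|f(x)|:x\in\mathbf R,\ \operatorname{dist}(x,\Delta)\le L/n\}. \tag{6}$$

**Lemma 3.4:** If $K$ is local and vanishes on $\mathcal P$, then $\|Kf\|_{\mathcal F}\lesssim\|f\|_{\mathcal F(\mathbf R)}$.

*Proof:* Let $\|f\|_{\mathcal F(\mathbf R)}=1$, and split the wavelet expansion of $f$ on $\mathbf R$ into levels, $f=\sum_if_i$. The basis functions at level $i$ are $2^{i/2}$ times bumps, so (4) and (5) give

$$2^{i\alpha}N_i(f_i)\lesssim\beta_i(f)\lesssim1.$$

In particular, the series converges uniformly. With $u=\min(1,p)$, the functional $A_J^u$ is subadditive. Lemma 3.3 on $\mathbf R$ therefore gives

$$\big(2^{J\alpha}A_J(f)\big)^u\le\sum_i\big(2^{J\alpha}A_J(f_i)\big)^u\lesssim\sum_i2^{-\delta u|i-J|}\lesssim1 .$$

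Put $g=Kf$. Since $g=K(f-\rho)$ for every $\rho\in\mathcal P$, we may choose $\rho$ separately for each cell in (6). This yields

$$N_J(g)\lesssim A_J(f)\lesssim2^{-J\alpha}.$$

On $[0,1]$, the wavelet $\psi_{j,k}$ is orthogonal to $\mathcal P$, has $L^1$ norm $O(2^{-j/2})$, and is supported in $\Delta^*$ for the $k$th cell $\Delta$ at level $j$. Hence, by Lemma 3.3 on $[0,1]$,

$$2^{j(\alpha+1/2)}\big\|(\langle g,\psi_{j,k}\rangle)_k\big\|_{\ell^p}\lesssim2^{j\alpha}A_j(g)\lesssim2^{-\delta|j-J|}.$$

The finitely many coarse scaling coefficients are $\lesssim\sup|g|\le N_J(g)\lesssim1$. So $(\beta_j(g))_j$ is bounded in $\ell^{\min(p,q)}$, uniformly in $J$. By (5) and (4), $\|g\|_{\mathcal F}\lesssim1$. ∎

### D. Proof of Theorem 3.1

For each fixed $n$ both inequalities hold, because $S$ is bounded on $\mathcal F$, $Q$ is injective, and $\mathbf R^n$ is finite-dimensional. We may therefore assume that $n$ is large. For functions on $\mathbf R$, define

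$$Gf(x)=\sum_{l\in\mathbf Z}\varphi(l)\,f(x-l/n),\qquad H=\sum_{m=0}^{D-1}(\mathrm{Id}-G)^m .$$

Each is a combination of a fixed number of translations by $O(1/n)$, with coefficients independent of $n$. Both preserve $\mathcal P$, and both are uniformly bounded on $\mathcal F(\mathbf R)$.

Let $\rho\in\mathcal P$. At a sample point $t_m\in[1/4,3/4]$, the edge functions and corner blocks play no part, so

$$QS\rho(t_m)=\sum_k\rho(t_k)\,\varphi(m-k)=G\rho(t_m).$$

Both $QS\rho$ and $G\rho$ belong to $\mathcal P$, and they agree at $D$ or more points. They are therefore equal. Since $\sum_l\varphi(l)=1$, the operator $\mathrm{Id}-G$ lowers degrees, and so $GH=\mathrm{Id}-(\mathrm{Id}-G)^D$ is the identity on $\mathcal P$. Thus

$$QS\rho=G\rho,\qquad Q^{-1}\rho=SH\rho\qquad(\rho\in\mathcal P). \tag{7}$$

Let $\Pi$ denote restriction to $[0,1]$ followed by orthogonal projection onto $V$. Consider

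$$K_1=QS-\Pi G,\qquad K_2=TQ^{-1}\Pi-\Pi H.$$

Both vanish on $\mathcal P$ by (7), since $\Pi$ and $TS$ fix $\mathcal P$.

Both are also local. Each of their four terms has the form $f\mapsto\sum_k\lambda_k(f)b_k$ with bumps $b_k$ at level $J$. The coefficient vectors $(\lambda_k(f))_k$ are, in order,

$$PSf,\qquad \big(\sqrt n\langle Gf,\varphi_{J,k}\rangle\big)_k,\qquad P^{-1}\big(\sqrt n\langle f,\varphi_{J,k}\rangle\big)_k,\qquad \big(\sqrt n\langle Hf,\varphi_{J,k}\rangle\big)_k .$$

In each case $|\lambda_k(f)|$ is at most a constant times the supremum of $|f|$ within $O(1/n)$ of $t_k$. This gives (6).

By Lemma 3.4, $K_1$ and $K_2$ are uniformly bounded from $\mathcal F(\mathbf R)$ to $\mathcal F$. By (2), so are $\Pi G$ and $\Pi H$. Hence so are $QS$ and $TQ^{-1}\Pi$. These last two operators depend only on the restriction to $[0,1]$. Taking the infimum over extensions gives

$$\|QSf\|_{\mathcal F}\lesssim\|f\|_{\mathcal F},\qquad\|TQ^{-1}\Pi f\|_{\mathcal F}\lesssim\|f\|_{\mathcal F}.$$

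Put $f=Qv$ in the second inequality. ∎

## IV. Proof of Main Results

### A. Proof of Theorem 1.1

Let $\theta=WSf$. By Lemma 2.1, with probability at least $\pi_n$ we have $|\hat\theta_I|\le|\theta_I|$ for all $I$. This event does not depend on $\mathcal F$. On it, Corollary 3.2 with $v=W^{-1}\hat\theta$ gives $\|\hat f_n^*\|_{\mathcal F}\le C_1\|f\|_{\mathcal F}$ for every $\mathcal F\in\mathcal S$. ∎

### B. Proof of Theorem 1.2

Put

$$M=\inf_{\hat v}\sup_{f\in\mathcal F_C}n^{-1}E|\hat v-Sf|^2,\qquad \mathcal R^*(a)=\sup_{f\in\mathcal F_C}\mathcal R(WSf,a).$$

By (1) and Lemma 2.1,

$$\sup_{f\in\mathcal F_C}n^{-1}E|S\hat f_n^*-Sf|^2\ \lesssim\ \mathcal R^*(\tau)+\epsilon^2\ \le\ 2\log n\cdot\mathcal R^*(\epsilon)+\epsilon^2. \tag{8}$$

For the lower bound, take $f\in\mathcal F_C$ and put $\zeta=WSf/C_1$. By Corollary 3.2, every $v$ with $|(Wv)_I|\le|\zeta_I|$ for all $I$ is the sample vector of a member of $\mathcal F_C$, namely $Tv$. Lemma 2.2 gives $M\ge c_0\mathcal R(\zeta,\epsilon)\ge c_0C_1^{-2}\mathcal R(WSf,\epsilon)$. Hence

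$$\mathcal R^*(\epsilon)\lesssim M. \tag{9}$$

Finally, the constant function $f=C/\|1\|_{\mathcal F}$ has $|WSf|\gtrsim C$ by (1). Since $\mathcal R(\theta,\epsilon)\ge\min(|\theta|^2,\epsilon^2)$, (9) gives $\min(C^2,\epsilon^2)\lesssim M$. As $\epsilon\le\gamma_1\sigma$, it follows that $\epsilon^2\lesssim(1+\sigma^2/C^2)M$. The right side of (8) is therefore $\lesssim(\log n+\sigma^2/C^2)M$, which proves the theorem. ∎

## V. Sharpening the Logarithm

The same inequalities give the refinement stated in [10, Theorem 7.1], whose proof is there deferred to another paper. In this section constants may also depend on $C$ and $\sigma$.

**Theorem 5.1:** Theorem 1.2 holds with $(\log n)^\kappa$ in place of $\log n$, where $\kappa=2s/(2s+1)$.

*Proof:* By the first inequality in (8) and by (9), it suffices to show that $\mathcal R^*(\tau)\lesssim\tau^{2\kappa}$ and $\mathcal R^*(\epsilon)\gtrsim n^{-\kappa}$.

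Let $f\in\mathcal F_C$ and $\theta=WSf$. By Theorem 3.1, (4), and (5), level $j$ of $\theta$ has $\ell^p$ norm $\lesssim2^{-j(s+1/2-1/p)}$. By Hölder's inequality, the same holds with $p$ replaced by $\bar p=\min(p,2)$. Since $\min(x^2,\tau^2)\le\tau^{2-\bar p}|x|^{\bar p}$, level $j$ contributes to $\mathcal R(\theta,\tau)$ at most a constant times

$$\tau^2\,2^j\min\big\{1,\ (\tau2^{j(s+1/2)})^{-\bar p}\big\}.$$

As $\bar p(s+1/2)>1$, these terms decay geometrically on both sides of $2^j=\tau^{-2/(2s+1)}$. Their sum is $\lesssim\tau^{2\kappa}$.

For the other bound, let $j=\max(j_0,\lfloor J/(2s+1)\rfloor)<J$, and define $v$ by $Qv=c\,\epsilon\sum_k\psi_{j,k}$. By Theorem 3.1, (4), and (5),

$$\|Tv\|_{\mathcal F}\lesssim c\,\epsilon\,2^{j(s+1/2)}\lesssim c.$$

For a small fixed $c\in(0,1]$ we therefore have $Tv\in\mathcal F_C$, and so $\mathcal R^*(\epsilon)\ge c^2\epsilon^22^j\gtrsim n^{-\kappa}$. ∎

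## VI. Discussion

### A. Comparison With the Original Proof

Besides standard wavelet theory, the proof in [10] imports four results:

- the $n$-dependent expansion of [9], with its Besov and Triebel characterizations;
- the oracle inequality of [11];
- the minimax bound for hyperrectangles of [13];
- Anderson's theorem on Gaussian measures of symmetric convex sets.

It also adds artificial noise, in both directions, to pass between correlated and white errors.

Section III replaces the first item, and this is the main simplification. No auxiliary basis is built and no Triebel sequence norm appears. The two scales are treated together, including $p,q<1$, and the boundary needs no separate estimate.

Lemmas 2.1 and 2.2 replace the remaining items. They work one coordinate at a time, so correlation causes no difficulty. Their numerical constants are worse than those of [11] and [13], but the main theorems do not specify these constants. We do not reprove the expansion of [9] or the optimal recovery results of [10], since the main theorems do not need them.

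### B. Previous Work on Sampled Data

Donoho and Johnstone [12] obtain asymptotic minimaxity over Besov balls from sampled data. They define an empirical transform for that purpose and bound its discrepancy from the true coefficients. Delyon and Juditsky [6] study algorithms for approximating true coefficients from samples. Johnstone and Silverman [17] control discretization error over Besov classes with a specially designed boundary-corrected basis. Haltmeier and Munk [16] extend the extreme value argument behind Theorem 1.1 to redundant frames. We know of no earlier proof of both theorems, for the transform of [10] and all of $\mathcal S$, that avoids the construction in [9].

### C. Sources of the Ideas

The plan of deriving smoothness from coordinatewise shrinkage, and near-minimaxity from inscribed hyperrectangles, is Donoho's [10]. So is the case $|\xi_I|\le\tau$ of (3). Lemma 2.1 is a crude form of the oracle inequality of [11]. Lemma 2.2 is a crude form of the bound in [13], proved by Assouad's method [1].

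Lemma 3.3 is an estimate of Jackson–Bernstein type, in the tradition of describing Besov spaces by local polynomial approximation [3], [8]. The device that handles the Triebel scale is due to Garrigós, Seeger, and Ullrich [14], [15]. They showed that a dyadic averaging operator differs from a smooth approximation operator by a map from $B^s_{p,\infty}$ into every $B^s_{p,u}$, and then applied (4). Lemma 3.4 is an analog for local operators in the range $s>1/p$. The finite Neumann series defining $H$ comes from quasi-interpolation [2].

Our contribution is the comparison of $QS$ with $\Pi G$ and of $TQ^{-1}\Pi$ with $\Pi H$. It brings the unmodified empirical transform and its inverse within reach of the single Lemma 3.4.
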